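# The Hidden Objective of Nonconvex Primal-Dual Splitting, and Why Penalty Warm-Up Finds Global Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for nonconvex ADMM and its Moreau-Yosida regularized variant rely on a large penalty parameter. In practice these methods are started at a small penalty, where they need not converge, and this is observed to give better minima. We determine what they compute in that regime. For a class of separable piecewise convex losses and small primal steps, the primal iterates descend a *hidden objective*, although the multipliers may oscillate forever. As the penalty grows, the hidden loss deforms from the convex envelope into the original loss. We then consider robust regression with Gaussian design and oblivious outliers. With a geometric warm-up, the method converges linearly to the global minimizer for every fixed positive fraction of inliers. The multiplier is essential: for small inlier fractions, the penalty method has no step size and no geometric schedule with this property.

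## 1 Introduction

We study splitting methods for the problem

$$
\underset{u\in\mathbb R^n,\ v\in\mathbb R^m}{\text{minimize}}\quad \sum_{i=1}^m e_\lambda f_i(v_i)+g(u)\qquad\text{subject to}\quad Au=v, \tag{1}
$$

with nonconvex scalar losses $f_i$, a convex regularizer $g:\mathbb R^n\to\mathbb R$, and $\lambda\ge0$.

**Definition 1 (envelope and proximal mapping).** For $\lambda>0$, $e_\lambda f(v)$ and $P_\lambda f(v)$ denote the optimal value and the solution set of $\min_z f(z)+\frac1{2\lambda}\|z-v\|^2$. We put $e_0f:=f$.

Laude, Wu and Cremers [1] proposed a primal-dual scheme for (1) with penalty parameter $\rho$. It reduces to linearized ADMM at $\lambda=0$. They proved subsequential convergence to critical points of a lifted problem for $\rho\lambda>1$. Their regression experiment, however, starts far below this threshold and increases $\rho$ geometrically, and they report that such a warm-up often lowers the final objective. Their analysis does not apply during the warm-up, and it does not distinguish good critical points from bad ones.

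Other analyses of nonconvex ADMM [2, 3, 4] also concern stationarity, as do recent ones that weaken or remove smoothness [5, 6, 7]. We know of no result that identifies what these methods optimize while they fail to converge.

The classical way to avoid bad minima is graduated nonconvexity, in which the user deforms the loss explicitly [8, 9, 10]. We show that the multiplier carries out such a deformation by itself. The results are as follows.

- In Section 3 we construct a hidden loss $\varphi_\rho$ for every $\rho$ with $0\le\rho\lambda\le1$. For small primal steps, the iterates follow a descent flow of the resulting objective and spend almost all of their time near its equilibria (Theorem 1). This includes linearized ADMM at every penalty.
- The hidden losses form a homotopy from the convex envelope of $e_\lambda f$ to $e_\lambda f$. For ADMM on the $\ell_0$ loss we obtain a closed formula, which has an $\ell_1$ kink at the origin (Theorem 2).
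- In Section 4 we prove that a geometric warm-up finds the global minimizer in truncated quadratic and $\ell_0$ regression, for any inlier fraction $\alpha>0$. The step size is a dimension-free fraction of the largest admissible one (Theorem 3).
- We prove that this guarantee fails once the multiplier is removed (Theorem 4).

Regression with a majority of oblivious outliers is already known to be tractable by convex or purpose-built estimators [11, 12, 13], and we do not improve their sample complexity. Our result concerns the general-purpose splitting method and its nonconvex objective.

Several tools come from other fields. The dual update resembles a leaky sigma-delta modulator [14]. The rotation-like dynamics of contractions with one discontinuity are classical [15, 16], as is the theory of balanced words [17]. We use averaging over invariant measures in the spirit of [18], and a chain rule in the spirit of [19]. Spiking networks designed to solve $\ell_1$ problems appear in [20].

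## 2 The Primal-Dual Method below the Convergence Threshold

### 2.1 The Dual Recursion

Write $\kappa:=\rho\lambda$. We assume $0\le\kappa\le1$ throughout.

> **Algorithm 1 (primal-dual scheme of [1]).** Given $u^0$, set $z^0=Au^0$ and $y^0=0$. For $t=0,1,\dots$ compute
> $$
> \begin{aligned}
> p^t&=(1-\kappa)y^t+\rho(Au^t-z^t),\\
> u^{t+1}&=P_\sigma g(u^t-\sigma A^\top p^t),\\
> z_i^{t+1}&\in P_{1/\rho}f_i\big((Au^{t+1})_i+(1-\kappa)y_i^t/\rho\big),\\
> y^{t+1}&=\big(y^t+\rho(Au^{t+1}-z^{t+1})\big)/(1+\kappa).
> \end{aligned}
> $$

Ties may be broken arbitrarily. The step size condition in [1] is $\sigma\rho\|A\|^2<1$.

Fix a coordinate, drop its index, and let $R(s):=s-P_{1/\rho}f(s)$. Eliminating $z$ gives a scalar recursion driven by the input $v^t=(Au^t)_i$:

$$
y^{t+1}\in\frac{\kappa y^t+\rho R\big(v^{t+1}+(1-\kappa)y^t/\rho\big)}{1+\kappa},\qquad p^{t+1}=2y^{t+1}-y^t. \tag{2}
$$

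**Definition 2 (separated jumps).** Let $f:\mathbb R\to\mathbb R\cup\{\infty\}$ be proper, lower semicontinuous (lsc) and bounded below. A *jump* is a point where $P_{1/\rho}f$ is multivalued. We say that $f$ has *separated jumps* if the following hold for every $\rho>0$.

1. $R$ is bounded.
2. $P_{1/\rho}f$ has exactly two values at each jump and is nonexpansive on every interval without jumps.
3. Distinct jumps are at distance at least $D:=\sup\{r-r':r\in R(s),\ r'\in R(s'),\ s\le s'\}$.

The class contains all the losses used in [1]. Lipschitz convex losses that are bounded below have no jump. The symmetric hinge loss, its Huberized version and the ramp loss each have one.

It also contains every truncated loss $\min\{h,\nu\}$ with $h$ convex, lsc and coercive and $\min h<\nu$. In this case there are two jumps $c_1<c_2$, and $R$ vanishes outside $[c_1,c_2]$. Inside, $R$ is nondecreasing, nonexpansive and has a zero, so $D\le c_2-c_1$. Examples are the $\ell_0$, capped $\ell_1$ and truncated quadratic losses. The indicator function of $\mathbb Z$ qualifies as well.

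The number $Y_\rho:=\rho\sup|R|$ is the Lipschitz constant of $e_{1/\rho}f$, so it is nondecreasing in $\rho$. By (2), $|y^t|\le Y_\rho$ for every input sequence.

### 2.2 ADMM and the Penalty Method as Special Cases

For $\kappa=0$, Algorithm 1 is linearized ADMM. For $\kappa=1$, the multiplier no longer affects $u$ and $z$, and we obtain the primal method of [1].

> **Algorithm 2 (penalty method).** For $t=0,1,\dots$ compute
> $$z_i^t\in P_{1/\rho}f_i((Au^t)_i),\qquad u^{t+1}=P_\sigma g\big(u^t-\sigma\rho A^\top(Au^t-z^t)\big).$$

Algorithm 2 is also what remains of linearized ADMM when $y$ is held at zero.

## 3 Convergence Analysis

If $\sigma$ is small, the input of (2) varies slowly, and $u$ reacts to time averages of $y$. All losses in this section have separated jumps.

**Definition 3 (mean response).** A *stationary response* to $v\in\mathbb R$ is a stationary process $(y^t)_{t\in\mathbb Z}$ in $[-Y_\rho,Y_\rho]$ that almost surely satisfies (2) with constant input $v$. The set of expectations $\mathbb E y^0$ of such processes is denoted by $\Psi_\rho(v)$.

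The first lemma follows from compactness. All lemmas are proved in Appendix A.

**Lemma 1.** *$\Psi_\rho(v)$ is a nonempty compact interval, and $(v,\rho)\mapsto\Psi_\rho(v)$ has closed graph. Consider finite orbits of (2) in $[-Y_\rho,Y_\rho]$ whose lengths tend to infinity and whose inputs tend uniformly to $v$. Then every limit point of their time averages lies in $\Psi_\rho(v)$.*

A discontinuous recursion can have several attractors, so that its average depends on its history. The next lemma is the main step: separated jumps rule this out.

**Lemma 2.** *If $0<\kappa<1$, then $\Psi_\rho$ is single-valued and continuous. If $\kappa\in\{0,1\}$, it is single-valued outside a countable set.*

**Definition 4 (hidden objective).** The *hidden loss* and the *hidden objective* are

$$
\varphi_\rho(v):=\int_0^v\Psi_\rho(x)\,dx,\qquad F_\rho(u):=\sum_{i=1}^m\varphi_{i,\rho}((Au)_i)+g(u).
$$

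Applying the mean responses coordinatewise, we set

$$
\mathcal D(u):=A^\top\Psi_\rho(Au)+\partial g(u),\qquad Z:=\{u:0\in\mathcal D(u)\}.
$$

For $0<\kappa<1$ the hidden losses are $C^1$, so $Z$ is exactly the set of critical points of $F_\rho$. For $\kappa\in\{0,1\}$, the set $\Psi_\rho(v)$ can be larger than $\partial\varphi_\rho(v)$ at countably many $v$.

**Theorem 1.** *Fix $\rho$ with $0\le\rho\lambda\le1$.*

1. *Take runs of Algorithm 1 with step sizes $\sigma_k\to0$, and times $t_k$ at which the iterates are bounded uniformly in $k$. Interpolate $u^{t_k},u^{t_k+1},\dots$ linearly with time step $\sigma_k$. A subsequence of these curves converges locally uniformly, and every limit satisfies, for almost all $s\ge0$,*
$$
\dot u(s)\in-\mathcal D(u(s)),\qquad \frac{d}{ds}F_\rho(u(s))=-\|\dot u(s)\|^2. \tag{3}
$$
2. *For every compact set $K$ and every $\varepsilon>0$ there is $\sigma_0>0$ such that each run with $\sigma\le\sigma_0$ that stays in $K$ satisfies*
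$$
\limsup_{T\to\infty}\frac1T\,\#\{t<T:\operatorname{dist}(u^t,Z)\ge\varepsilon\}\le\varepsilon .
$$

*Proof.* (Statement 1) We have $u^{t+1}=u^t-\sigma(A^\top p^t+w^{t+1})$ with $w^{t+1}\in\partial g(u^{t+1})$ and bounded $p^t$. Since $P_\sigma g$ is nonexpansive and $P_\sigma g(0)=O(\sigma)$, we get $\|u^{t+1}\|\le\|u^t\|+O(\sigma)$. On bounded time intervals the curves are therefore bounded and equi-Lipschitz.

Pass to a subsequence along which they converge, and along which the step functions formed from $y^t$ and $w^t$ converge weakly to $y(\cdot)$ and $w(\cdot)$. By (2), $p^t$ has the same weak limit as $y^t$. Hence $\dot u=-A^\top y-w$. As $\partial g$ is upper semicontinuous with convex values, $w(s)\in\partial g(u(s))$ almost everywhere.

Replace $y^t$ by its averages over consecutive blocks of $\lceil\sigma^{-1/2}\rceil$ iterations. This does not change the weak limit. The input varies by $O(\sqrt\sigma)$ within a block. By Lemma 1, all limit points of the $i$-th block average at time $s$ lie in the interval $\Psi_{i,\rho}(v_i(s))$, where $v=Au$. By Fatou's lemma, so does $y_i(s)$ for almost all $s$. This proves the inclusion.

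At a point where $\Psi_{i,\rho}$ is single-valued, it is continuous and equals the derivative of $\varphi_{i,\rho}$. On the preimage of the remaining countable set, $\dot v_i=0$ almost everywhere. Since $\varphi_{i,\rho}$ is Lipschitz, $\frac d{ds}\varphi_{i,\rho}(v_i)=y_i\dot v_i$ almost everywhere in both cases. Convexity gives $\frac d{ds}g(u)=\langle w,\dot u\rangle$. Adding these identities yields (3).

(Statement 2) The function $\operatorname{dist}(0,\mathcal D(\cdot))^2$ is lsc and positive outside $Z$. On $K$ it therefore has a continuous minorant $H\ge0$ with $H\ge c>0$ wherever $\operatorname{dist}(\cdot,Z)\ge\varepsilon$. Let $N=\lceil1/\sigma\rceil$. For all sufficiently small $\sigma$ and all $t$,

$$
F_\rho(u^{t+N})-F_\rho(u^t)\le c\varepsilon-\frac1N\sum_{j=t}^{t+N-1}H(u^j),
$$

because a sequence of counterexamples would have a limit that violates (3). Summing over consecutive blocks shows that the long-run average of $H(u^t)$ is at most $c\varepsilon$. ∎

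We next describe the hidden loss. Let $f^{**}$ be the closed convex envelope of $f$, so that $e_\lambda f^{**}$ is that of $e_\lambda f$. The monotone map

$$
G(s):=\kappa s+(1-\kappa)P_{1/\rho}f(s)
$$

omits one open interval for each jump when $\kappa<1$. We call these intervals *gaps*.

**Theorem 2.** *Limits below are locally uniform and understood up to additive constants.*

1. *If $0<\kappa<1$, then $\varphi_\rho'=(e_\lambda f)'$ outside the gaps.*
2. *If $\lambda>0$, then $\varphi_\rho\to e_\lambda f$ as $\rho\uparrow1/\lambda$.*
3. *For every $\lambda\ge0$, $\varphi_\rho\to e_\lambda f^{**}$ as $\rho\downarrow0$.*
4. *Let $\lambda=0$, $f=\nu\|\cdot\|_0$ and $\theta=\sqrt{2\nu/\rho}$. Unless $v/\theta\in\{0,\pm1,\pm\frac12,\pm\frac13,\dots\}$,*
$$
\varphi_\rho'(v)=\rho\theta\,\psi(v/\theta),\qquad \psi(x):=\frac x2\Big\lfloor\frac1{|x|}\Big\rfloor,\quad\psi(0):=0. \tag{4}
$$

*Proof.* For $z\in P_{1/\rho}f(s)$ and $q=\rho(s-z)$, the definition of the proximal mapping gives

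$$
f(x)\ge f(z)+q(x-z)-\tfrac\rho2(x-z)^2\qquad\text{for all }x. \tag{5}
$$

(Statement 1) Outside the gaps we can write $v=\kappa s+(1-\kappa)z=z+\lambda q$. Then $y^t\equiv q$ solves (2), so $\Psi_\rho(v)=q$. Since $\rho<1/\lambda$, (5) implies $P_\lambda f(v)=\{z\}$. Thus $(e_\lambda f)'(v)=q$.

(Statement 2) At $\kappa=1$, taking expectations in (2) gives $\Psi_\rho(v)=\rho R(v)=(e_\lambda f)'(v)$ off the jumps. Now use the closed graph and dominated convergence.

(Statement 3) Take a stationary response with mean $\bar y$. Put $d=y^1-y^0$, $V=\operatorname{Var}y^1$ and $W=\mathbb Ed^2$. Stationarity gives $\mathbb Ed=0$ and $\operatorname{Cov}(y^1,d)=W/2$. Inequality (5) holds with

$$
q=y^1+\kappa d,\qquad z=v-(\kappa y^1+d)/\rho .
$$

With $\bar z=\mathbb Ez=v-\lambda\bar y$, we compute

$$
\begin{aligned}
\mathbb E[q(x-z)]&=\bar y(x-\bar z)+\tfrac1\rho\big(\kappa V+\tfrac12(1+\kappa)^2W\big),\\
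\tfrac\rho2\,\mathbb E(x-z)^2&=\tfrac\rho2(x-\bar z)^2+\tfrac1{\rho}\big(\tfrac12\kappa^2V+\tfrac12(1+\kappa)W\big).
\end{aligned}
$$

The fluctuation terms in the first line dominate those in the second. By Jensen's inequality,

$$
f(x)\ge f^{**}(\bar z)+\bar y(x-\bar z)-\tfrac\rho2(x-\bar z)^2\qquad\text{for all }x.
$$

As $\rho\downarrow0$ the means stay bounded, and each limit point $y^*$ satisfies $y^*\in\partial f^{**}(v-\lambda y^*)$. This says that $y^*\in\partial(e_\lambda f^{**})(v)$. Dominated convergence gives the claim.

(Statement 4) Put $w=y/\rho$. Recursion (2) replaces $w$ by $w+v$ if $|w+v|<\theta$, and by $0$ if $|w+v|>\theta$. Every orbit therefore enters the cycle $0,v,\dots,kv$ with $k=\lfloor\theta/|v|\rfloor$. Its mean is $kv/2$. ∎

**Remark 1.** For $v$ in a gap, (2) has no fixed point. The pair $(z,y)$ then keeps oscillating even if $u$ is at rest, which is consistent with the persistent optimality gap of ADMM reported in [1]. For the symmetric hinge loss, $f^{**}=0$. In a semi-supervised SVM, a warm-up thus switches on the unlabeled examples gradually, as Joachims [21] does by hand.

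## 4 Global Optimality in Robust Linear Regression

Let $b=Au^\circ+\xi$, where $A$ has independent standard normal entries and rows $a_i$. The error vector $\xi$ is *oblivious*: it is arbitrary, but fixed before $A$ is drawn. As in [1], we take $g=0$ and $f_i=\nu\|\cdot-b_i\|_0$. Problem (1) becomes

$$
\min_u\ \sum_{i=1}^m\min\Big\{\nu,\frac{(\langle a_i,u\rangle-b_i)^2}{2\lambda}\Big\}\quad(\lambda>0),\qquad \min_u\ \nu\|Au-b\|_0\quad(\lambda=0). \tag{6}
$$

The truncation threshold is $\theta_*=\sqrt{2\lambda\nu}$. We shift $z$ by $b$ and write $\delta=u-u^\circ$ and $v=A\delta-\xi$. The $z$-update is then hard thresholding at $\sqrt{2\nu/\rho}$.

In iteration $t$, a *geometric warm-up* with relative step size $\tau\in(0,1)$ and rate $\zeta>0$ uses

$$
\theta_t=\max\{\theta_0\exp(-\zeta t),\theta_*\},\qquad \rho_t=\frac{2\nu}{\theta_t^2},\qquad \sigma_t=\frac{\tau}{\rho_t\|A\|^2}. \tag{7}
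$$

Thus the penalty grows geometrically until $\rho_t\lambda=1$, and forever if $\lambda=0$.

### 4.1 Warm-Up with the Multiplier

Below, $\gamma$ is a standard normal variable with density $\mathsf n$, and all $O(\cdot)$ constants are absolute. The first lemma is uniform in $\delta$, so it applies to iterates that depend on $A$.

**Lemma 3.** *For $\Delta\in(0,\frac12)$ there is $c\ge\Delta^{O(1)}$ such that, if $n\le cm$, the following holds with probability at least $1-\exp(-cm)$. All singular values of $A$ lie in $[(1-\Delta)\sqrt m,(1+\Delta)\sqrt m]$. For all $\delta\ne0$, with $v=A\delta-\xi$ and $\gamma_i=\langle a_i,\delta\rangle/\|\delta\|$:*

1. *$\frac1m\#\{i:v_i\in J\}\le|J|/\|\delta\|+\Delta$ for every interval $J$.*
2. *For every function $H$ of bounded variation,*
$$
\Big|\frac1m\sum_i\gamma_iH(v_i)-\frac1m\sum_i\mathbb E\big[\gamma H(\|\delta\|\gamma-\xi_i)\big]\Big|\le\Delta\big(\sup|H|+\operatorname{TV}(H)\big).
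$$

In particular, let $z$ be a hard thresholding of $v$ at $\theta$, and let $T_\theta(x)=x\mathbf 1\{|x|<\theta\}$. Statement 1 bounds the number of ties by $2\Delta m$, so

$$
\frac1m\sum_i\gamma_i(v_i-z_i)=\frac1m\sum_i\mathbb E\big[\gamma T_\theta(\|\delta\|\gamma-\xi_i)\big]+O(\theta\sqrt\Delta). \tag{8}
$$

We also need bounds on the steps. Since $\rho_t\theta_t$ is nondecreasing, the recursion for $y$ gives $|y_i^t|\le\rho_t\theta_t$, and hence $|v_i^{t+1}-z_i^{t+1}|\le2\theta_t$. For $\zeta\le0.4$, on the event of Lemma 3,

$$
|p_i^t|\le4\rho_t\theta_t,\qquad\|\delta^{t+1}-\delta^t\|\le8\tau\theta_t,\qquad\|v^{t+1}-v^t\|\le4\tau\theta_t\sqrt m. \tag{9}
$$

The next lemma is a quantitative form of (4).

**Lemma 4.** *Let $0<h\le\varepsilon$, with $\varepsilon$ below an absolute constant. Put $k_0=\lceil1/\varepsilon\rceil$, $N=\lceil h^{-2}\rceil$ and $\eta=h^3$. Suppose that $N\zeta\le\eta$, and that $\rho_s\lambda\le\eta$ and $|v_i^s-v_i^t|\le\eta\theta_t$ for $t\le s\le t+N$. If $x=v_i^t/\theta_t$ has distance at least $h$ from $\{0,\pm1,\pm\frac12,\dots,\pm\frac1{k_0}\}$, then*

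$$
\bar p_i:=\frac1{N\theta_t}\sum_{s=t}^{t+N-1}\frac{p_i^s}{\rho_s}=\psi(x)+O(\varepsilon).
$$

Call $I=\{i:|\xi_i|\le\theta_*/2\}$ the set of *inliers*, and let $\hat u$ be the least squares fit to them. For $m\ge2$, our assumptions are

$$
|I|\ge\alpha m,\qquad|\xi_i|>\theta_*/c\ \ \text{for }i\notin I,\qquad n\log m\le cm. \tag{10}
$$

There is no upper bound on the outliers. For $\lambda=0$, the inliers are exact, the second condition is vacuous, and $\hat u=u^\circ$. The last lemma covers the iterations after the warm-up.

**Lemma 5.** *Let $\lambda>0$ and $L\ge8/\alpha$. There is $c\ge(\alpha/L)^{O(1)}$ such that, under (10), the following holds with probability at least $1-\frac1{2m}$. The point $\hat u$ is the unique global minimizer of (6), and $\|\hat u-u^\circ\|\le\theta_*$. Algorithm 2 with $\rho=1/\lambda$ and $\tau=\sigma\rho\|A\|^2\le c$, started within $L\theta_*$ of $u^\circ$, satisfies $\|u^{t+1}-\hat u\|\le(1-c\tau)\|u^t-\hat u\|$ for all $t$.*

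**Theorem 3.** *For every $\alpha\in(0,1]$ there are $\beta,c>0$, with $\beta$ and $1/c$ bounded by polynomials in $1/\alpha$, such that under (10) the following holds with probability at least $1-1/m$.*

*The point $\hat u$ is the unique global minimizer of (6). For every $u^0\in\mathbb R^n$, every positive $\theta_0\ge\max\{\theta_*,\|u^0-u^\circ\|/c\}$ and every $\tau\le c$, Algorithm 1 with the warm-up (7) and $\zeta=\beta\tau$ satisfies*

$$
\|u^t-\hat u\|\le c^{-1}\theta_0\exp(-c\tau t)\qquad\text{for all }t.
$$

Any starting point is thus allowed if the initial penalty is small enough, and the cost of a smaller penalty is logarithmic.

*Proof.* Let $\varepsilon$ be a sufficiently small absolute multiple of $\alpha$. Set

$$
k_0=\lceil1/\varepsilon\rceil,\qquad\beta=\frac{32k_0^2}{\varepsilon},\qquad\bar r=\frac{\alpha}{320\beta},\qquad h=\frac{\varepsilon^3\bar r}{20},\qquad\Delta=\frac{\varepsilon^3}{10},
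$$

and take $N,\eta$ from Lemma 4. Note that $\bar r\le\varepsilon^3$. Every smallness requirement on $\tau$ below holds once $c$ is at most a fixed power of $\alpha/2$. We work on the event of Lemma 3 and track $r_t=\|\delta^t\|/\theta_t$, which initially satisfies $r_0\le c<\bar r$. A *window start* is a multiple $t$ of $N$ with $\theta_t\ge\theta_*/\eta$.

*Step 1: the averaged force.* Let $t$ be a window start with $r=r_t\in[\bar r,3\bar r]$. Put $x_i=v_i^t/\theta_t$ and $o_i=\xi_i/\theta_t$.

By Lemma 3, at most $\varepsilon^2m$ of the $x_i$ violate the distance condition of Lemma 4. By (9), at most $(4N\tau/\eta)^2m\le\varepsilon^2m$ residuals move by more than $\eta\theta_t$ during the next $N$ iterations. Lemma 4 applies to all other coordinates.

We have $|\bar p_i|\le4$ and $\sum_i\gamma_i^2\le4m$. Moreover, $\psi$ is uniformly within $\varepsilon$ of a function of total variation $O(k_0)$. The Cauchy-Schwarz inequality and Lemma 3 therefore give

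$$
S_t:=\frac1m\sum_i\gamma_i\bar p_i=\frac1m\sum_i\mathbb E[\gamma\,\psi(r\gamma-o_i)]+O(\varepsilon).
$$

Write $\psi=\frac12\operatorname{sign}+\chi$, so that $|\chi(x)|\le\frac12\min\{1,|x|\}$. The sign term contributes

$$
\tfrac12\mathbb E[\gamma\operatorname{sign}(r\gamma-o_i)]=\mathsf n(o_i/r).
$$

This is nonnegative for every $i$. For inliers, $|o_i|\le\eta\le r$, so it is at least $\mathsf n(1)>0.24$.

Call $i$ *resonant* if $|o_i|$ is within $\bar r/\varepsilon$ of $1/k$ for some $k\le k_0$. Let $\pi_t$ be the fraction of resonant indices. If $i$ is not resonant and $|\gamma|<1/(3\varepsilon)$, then $r\gamma-o_i$ and $-o_i$ lie in the same component of $\mathbb R\setminus\{\pm1/k:k\le k_0\}$. On the central component, $|\chi|\le\varepsilon/2$. On each of the others, $\chi$ is $k_0/2$-Lipschitz. In either case $|\chi(r\gamma-o_i)-\chi(-o_i)|\le\varepsilon$.

Since $\mathbb E\gamma=0$ and $\mathbb E[|\gamma|\mathbf 1\{|\gamma|\ge1/(3\varepsilon)\}]\le3\varepsilon$, we get $|\mathbb E[\gamma\chi(r\gamma-o_i)]|\le4\varepsilon$. For resonant indices the same quantity is at most $1$. By the choice of $\varepsilon$,

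$$
S_t\ge\alpha/5-\pi_t. \tag{11}
$$

*Step 2: tracking the threshold.* We have $\delta^{t+N}=\delta^t-N\tau\theta_tA^\top\bar p/\|A\|^2$, and this increment has norm at most $8N\tau\theta_t$. Use (11), the bounds $\frac14\le m/\|A\|^2\le4$, and the inequality

$$
\|\delta+d\|\le\|\delta\|+\frac{\langle\delta,d\rangle}{\|\delta\|}+\frac{\|d\|^2}{2\|\delta\|}.
$$

For small $\tau$ they give

$$
\begin{aligned}
r_{t+N}&\le\exp(N\zeta)\Big(r_t-N\tau\big(\tfrac\alpha{20}-4\pi_t\big)+\tfrac{32N^2\tau^2}{\bar r}\Big)\\
&\le r_t+N\tau\Big(4\pi_t-\tfrac\alpha{20}+8\beta\bar r+\tfrac{32N\tau}{\bar r}\Big)\ \le\ r_t+4N\tau\pi_t .
\end{aligned} \tag{12}
$$

Each index can be resonant only briefly. Indeed, $|o_i|$ grows by the factor $\exp(N\zeta)$ per window, and each of the $k_0$ resonant intervals has logarithmic length at most $4k_0\bar r/\varepsilon$. Summing over all window starts,

$$
4N\tau\sum_t\pi_t\le4N\tau k_0\Big(1+\frac{4k_0\bar r}{\varepsilon N\zeta}\Big)=4N\tau k_0+\frac{\bar r}2\le\bar r. \tag{13}
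$$

If $r_t<\bar r$, then (9) gives $r_{t+N}\le2\bar r$. By (12) and (13), an excursion above $\bar r$ can add at most $\bar r$ to this value. By induction, $r_t\le3\bar r$ at the beginning and end of every window. By (9), $\|\delta^s\|\le\theta_s$ throughout these windows.

*Step 3: conclusion.* If $\lambda=0$, the windows continue forever, which proves the error bound. By Lemma 3, every $u\ne u^\circ$ has at most $\Delta m<\alpha m$ zero residuals. So $u^\circ$ is the unique minimizer.

If $\lambda>0$, let $t_1$ be the first multiple of $N$ with $\theta_{t_1}<\theta_*/\eta$. Then $r_{t_1}\le3\bar r$. From $t_1$ until one iteration after $\theta_t$ reaches $\theta_*$, summing (9) gives

$$
\|\delta^t\|\le(3\bar r+16/\beta)\,\theta_*/\eta+16\tau\theta_*\le\theta_*/\eta .
$$

From then on, Algorithm 1 coincides with Algorithm 2. Lemma 5 with $L=1/\eta$ completes the proof, after decreasing $c$. ∎

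### 4.2 Warm-Up without the Multiplier

One might suspect that Theorem 3 only reflects the decreasing threshold. To test this, let $\lambda=0$ and run Algorithm 2 with the same schedule (7):

$$
\delta^{t+1}=\delta^t-\tau A^\top(v^t-z^t)/\|A\|^2, \tag{14}
$$

where $z^t$ is a hard thresholding of $v^t$ at $\theta_t$. This is explicit graduated nonconvexity through truncated quadratics.

**Theorem 4.** *There is an absolute constant $\alpha_0>0$ with the following property. Fix any $\alpha\in(0,\alpha_0]$, $\tau\in(0,1)$, $\zeta>0$, $\theta_0>0$ and $u^0\ne u^\circ$. There is $c=c(\alpha,\tau,\zeta)>0$ such that, whenever $n\le cm$ and $\alpha m\in\mathbb N$, some oblivious $\xi$ with $\alpha m$ zero entries defeats (14). With probability at least $1-\exp(-cm)$, the point $u^\circ$ is the unique global minimizer of (6), but the iterates do not converge to it.*

*Proof.* We work on the event of Lemma 3 with $\Delta$ sufficiently small. Uniqueness follows as above. For small $c$ we may also assume $\|A_I\|^2\le2\alpha\|A\|^2$, where $A_I$ consists of the inlier rows.

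*Fast schedules: $\zeta>4\alpha\tau$.* Give all outliers a value larger than $\theta_0+2\sqrt m\|\delta^0\|$. By induction they never contribute to (14), and

$$
\delta^{t+1}=\big(\mathrm{Id}-\tau A_{J}^\top A_{J}/\|A\|^2\big)\delta^t\quad\text{for some }J=J_t\subset I .
$$

Hence $\|\delta^t\|\ge(1-2\alpha\tau)^t\|\delta^0\|\ge\exp(-4\alpha\tau t)\|\delta^0\|$. Each step has length at most $2\tau\theta_t$, so convergence to zero would imply $\|\delta^t\|\le C\exp(-\zeta t)$ for some $C$. The two bounds contradict each other.

*Slow schedules: $\zeta\le4\alpha\tau$.* Rescale so that $\theta_0=1$, and give all outliers the value $1$. Write $\ell=\ell_t=\|\delta^t\|$ and $\theta=\theta_t$, and let $\tau'=\tau m/\|A\|^2\in[0.9\tau,1.1\tau]$. Projecting (14) onto $\delta^t$ and using (8) gives

$$
\ell_{t+1}\ge\ell-\tau'\big(\alpha E_0+(1-\alpha)E_1+O(\theta\sqrt\Delta)\big),\qquad E_j:=\mathbb E[\gamma T_\theta(\ell\gamma-j)]. \tag{15}
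$$

Here $E_0\le\min\{\ell,\theta^3/\ell^2\}$. With $X=(1-\theta)/\ell\ge0$, Gaussian integration by parts yields

$$
E_1\le\ell\,\mathbb P(\gamma>X)-\theta\,\mathsf n(X)\le\big(\ell\sqrt{\pi/2}-\theta\big)\mathsf n(X). \tag{16}
$$

In particular $E_1\le\ell/2$. Thus $\ell\ge1/5$ always implies $\ell_{t+1}\ge\ell/3-O(\sqrt\Delta)\ge0.06$.

We claim that $\ell_t>0$ and $\ell_t\ge(1-\theta_t)/10$, up to and including the first time that $\theta_t<1/2$. This holds at $t=0$. The case $\ell\ge1/5$ was just treated, because $\theta_{t+1}\ge0.4$. If $\ell<1/5$ and $\theta\ge1/2$, then $X\le10$, and (16) gives $E_1\le-\mathsf n(10)/5$. For small $\alpha_0$ and $\Delta$, (15) increases $\ell$ by at least $\alpha\tau$. The required lower bound increases by at most $\zeta/10\le\alpha\tau$. This proves the claim, so $\ell_t\ge1/20$ when $\theta_t$ first drops below $1/2$.

Now let $\theta<1/2$ and $\ell\in[1/40,1/5]$. With $Q(x)=x\,\mathsf n(x)$,

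$$
E_1=-\frac1\ell\int_0^\theta x\Big(Q\big(\tfrac{1-x}\ell\big)-Q\big(\tfrac{1+x}\ell\big)\Big)dx\le-c_1\theta^3
$$

for an absolute $c_1>0$, because $Q'$ is negative on $[2.5,60]$. For small $\alpha_0$ this outweighs $\alpha E_0$, so $\ell_{t+1}\ge\ell_t-O(\theta_t\sqrt\Delta)$. Choose $\Delta$ so that these losses sum to at most $1/40$. Since $\ell_t\ge1/5$ implies $\ell_{t+1}\ge1/20$, we obtain $\ell_t\ge1/40$ for all later $t$. ∎

**Remark 2.** The two methods differ because of the kink of the hidden loss at zero. With the multiplier, the averaged pull of the inliers is of order $\alpha\tau\theta$ even when $\|\delta\|\ll\theta$. The threshold can then be lowered fast enough to pass the outliers before they do harm. Without the multiplier, the pull is only of order $\alpha\tau\|\delta\|$. This forces a slow schedule, during which the outliers capture the iterates. The errors in Theorem 4 depend on the schedule, so the theorem does not exclude randomized or adaptive schedules.

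## 5 Conclusion

Below its convergence threshold, the primal-dual scheme still optimizes a definite objective, and so does linearized ADMM. Increasing the penalty performs graduated nonconvexity on this objective. In robust regression it leads to the global minimizer for any fixed positive inlier fraction, which the same continuation without a multiplier cannot guarantee.

The positive results require a small primal step. In Theorem 3 the bound is independent of the dimensions, although the constants are far from optimized. In Theorem 1 it depends on the instance. Step sizes close to the admissible maximum, nonconvex regularizers $g$ and nonseparable losses remain open.

## A Proofs

### A.1 Proof of Lemma 1

The map $(s,\rho)\mapsto P_{1/\rho}f(s)$ is locally bounded and has closed graph [22, Theorem 1.25]. Relation (2) is therefore closed jointly in $(y^t,y^{t+1},v^{t+1},\rho)$. Probability measures on $[-Y,Y]^{\mathbb Z}$ form a weakly compact set, and mixtures and weak limits of stationary responses are again stationary responses. This gives convexity, compactness and the closed graph.

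Extend each finite orbit by zeros, and shift it by a uniformly random time within its length. Every weak limit of the resulting laws is shift-invariant and is carried by solutions of (2) with input $v$. Its mean is the limit of the time averages. Taking constant inputs shows that $\Psi_\rho(v)\ne\emptyset$. ∎

### A.2 Proof of Lemma 2

For $\kappa=1$, taking expectations in (2) gives $\Psi_\rho(v)=\rho R(v)$ off the jumps. Let $\kappa<1$. In the variable $s^t=v+(1-\kappa)y^t/\rho$, the recursion reads

$$
s^{t+1}\in T(s^t),\qquad T(s)=\frac{\kappa s+(1-\kappa)R(s)+v}{1+\kappa}=s+\frac{v-G(s)}{1+\kappa}.
$$

The jumps divide $\mathbb R$ into cells, and $R$ is nondecreasing and nonexpansive on each cell. Extend it from a cell to all of $\mathbb R$ by constants, and call the resulting version of $T$ a *branch*. Each branch is nondecreasing and $\frac1{1+\kappa}$-Lipschitz in $s$, and strictly increasing in $v$. If $\kappa>0$, it is also strictly increasing in $s$.

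If $\kappa=0$, discard every $v$ for which some finite composition of branches fixes a jump or a rational number. Each composition is strictly increasing in $v$, so only countably many $v$ are discarded. For the remaining $v$, no composition fixes a nondegenerate interval pointwise. Also, by Poincaré recurrence, stationary orbits almost surely avoid the jumps. When $\kappa=0$ we consider only orbits that do so.

*Step 1: at most two branches are used.* There is a unique $s^*$ such that $G<v$ to its left and $G>v$ to its right. Take a bounded two-sided orbit with $s^t>s^*$. There is a last earlier time $t'$ with $s^{t'}\le s^*$, since otherwise the orbit would grow at least linearly backward in time. Then $s^t\le s^{t'+1}$. Together with the symmetric argument, this confines all bounded two-sided orbits to

$$
\Big[\inf_{s\ge s^*}T(s),\ \sup_{s\le s^*}T(s)\Big].
$$

This interval contains $s^*$ and has length at most $\frac{1-\kappa}{1+\kappa}D$. If $\kappa>0$, it contains at most one jump. If $\kappa=0$, its interior contains at most one.

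So either all orbits use one and the same branch, or all use two branches, $T_0$ on $s\le c$ and $T_1$ on $s\ge c$, for a single jump $c$. In the first case we go to Step 4. In the second, let $\omega^t\in\{0,1\}$ record the branch used at time $t$.

*Step 2: the branch sequences are balanced.* Put $a=T_0(c)-c$ and $b=c-T_1(c)$, so that $a+b>0$. If $a<0$, every orbit eventually remains to the left of $c$, and stationarity forces $\omega\equiv0$. Likewise, $b<0$ forces $\omega\equiv1$. In these cases we go to Step 4.

Otherwise $s^*=c$, and the argument of Step 1 confines the orbits to $[c-b,c+a]$. For $s\in[c,c+a]$ and $\tilde s\in[c-b,c]$,

$$
T_1(s)\le c-b+\frac a{1+\kappa}\le c+a-\frac b{1+\kappa}\le T_0(\tilde s). \tag{17}
$$

The middle inequality is strict if $\kappa>0$.

Follow any two orbits from arbitrary starting times, and count their uses of $T_1$. When the first gains a lead of one, (17) gives $s^t\le\tilde s^t$. This order persists while the lead persists, and it is strict if $\kappa>0$. A lead of two would require $s^t\ge c\ge\tilde s^t$, and hence $s^t=\tilde s^t=c$. This is excluded by strictness if $\kappa>0$, and by the avoidance of jumps if $\kappa=0$.

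Thus, for each $\ell$, there is an integer $k_\ell$ such that every block of length $\ell$, in every orbit, contains $k_\ell$ or $k_\ell+1$ ones.

*Step 3: the law of $\omega$ is unique.* The mean $\bar\omega=\mathbb E\omega^0$ satisfies $\ell\bar\omega\in[k_\ell,k_\ell+1]$ for all $\ell$. It is therefore the same for all stationary responses.

Define $S^0=0$ and $S^{t+1}-S^t=\omega^t-\bar\omega$ for $t\in\mathbb Z$. By Step 2, $S$ has oscillation at most $1$. Hence $X^t=S^t-\inf S$ is a stationary process in $[0,1]$, and $X^{t+1}\equiv X^t-\bar\omega\pmod1$.

If $\bar\omega$ is irrational, rotation invariance makes $X^0$ uniform on $[0,1]$. Suppose $\bar\omega=j/\ell$ in lowest terms. The number of ones in an $\ell$-block has the integer mean $j$ and lies in $\{k_\ell,k_\ell+1\}$, so it equals $j$ almost surely. Then $X$ is $\ell$-periodic and takes $\ell$ values in $\frac1\ell\mathbb Z$ that are distinct modulo $1$, one of them zero. Hence $X^0$ is uniform on $\{0,\frac1\ell,\dots,\frac{\ell-1}\ell\}$.

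In both cases $X^t\in[0,1)$ almost surely, so $X^0$ determines all $X^t$ and all $\omega^t$. The law of $\omega$ therefore depends only on $\bar\omega$.

*Step 4: the branches determine the orbit.* Couple two stationary responses so that they have the same branch sequence and are conditionally independent given it. This coupling is stationary. The distance $|s^t-\tilde s^t|$ is nonincreasing and stationary, so it is almost surely constant in $t$. If $\kappa>0$, contraction forces it to be zero.

Let $\kappa=0$, and suppose the distance is positive on some realization. The open interval $J^t$ between $s^t$ and $\tilde s^t$ contains no jump, and $T$ maps it onto $J^{t+1}$ by a translation. By boundedness, some $J^t$ and $J^{t+\ell}$ with $\ell\ge1$ overlap. Overlapping intervals are translated by the same amount. By induction, $s^{j+\ell}-s^j$ is constant for $j\ge t$, and boundedness makes this constant zero. A composition of $\ell$ branches then fixes $J^t$ pointwise, which was excluded.

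The two responses therefore coincide. Continuity for $0<\kappa<1$ follows from the closed graph. ∎

### A.3 Proof of Lemma 3

We use the following standard bound [23]. A $k\times n$ Gaussian matrix $B$ satisfies $\big|\|Bd\|-\sqrt k\big|\le\sqrt n+x$ for all unit vectors $d$, with probability at least $1-2\exp(-x^2/2)$. This gives the claim on singular values.

The points $(a_i,\xi_i)\in\mathbb R^{n+1}$ are independent. Intersections of two open or closed half-spaces form a class of VC dimension $O(n)$. Symmetrization, the Sauer-Shelah lemma and the bounded differences inequality do not require identical distributions. They show that all empirical frequencies in this class are within $\Delta_1$ of their expectations, with probability at least $1-\exp(-cm)$, provided $n\le cm$ for a suitable $c\ge\Delta_1^{O(1)}$.

Statement 1 follows because each $v_i$ has density at most $1/\|\delta\|$.

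For Statement 2, first let $H$ be the indicator of a half-line or of $\mathbb R$. Clipping $\gamma_i$ and $\gamma$ to $[-M,M]$ changes the two averages by at most $5/M$ in total. The clipped variable equals

$$
\int_0^M\big(\mathbf 1\{\gamma_i>x\}-\mathbf 1\{\gamma_i<-x\}\big)\,dx,
$$

so the clipped averages differ by at most $2M\Delta_1$. Take $M=\Delta_1^{-1/2}$ and $\Delta_1=(\Delta/7)^2$. A general $H$ is a constant plus a signed mixture of half-line indicators of total mass at most $\operatorname{TV}(H)$. ∎

### A.4 Proof of Lemma 4

Put $w_s=y_i^s/(\rho_s\theta_t)$, so that $|w_s|\le1$. Each iteration in the window is of one of two kinds:

- *Accumulation* ($z_i^{s+1}=0$): here $|w_s+x|\le1+O(\eta)$ and $w_{s+1}=w_s+x+O(\eta)$.
- *Reset* ($z_i^{s+1}\neq0$): here $|w_s+x|\ge1-O(\eta)$ and $w_{s+1}=O(\eta)$.

Moreover, $p_i^s/(\rho_s\theta_t)=2w_s-w_{s-1}+O(\eta)$ for $s>t$. Hence $\bar p_i$ equals the average of $w_s$ up to $O(\eta+1/N)$.

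Since $|x|\ge h$, a reset occurs at least once in every $O(1/h)$ iterations. Between consecutive resets, $w$ takes the values $jx+O(h^2)$ for $j=0,\dots,J$, where

$$
J|x|\le1+O(h^2),\qquad(J+1)|x|\ge1-O(h^2).
$$

The mean over such a cycle is $Jx/2+O(h^2)$. If $|x|<1/k_0$, both this mean and $\psi(x)$ equal $\frac12\operatorname{sign}x+O(\varepsilon)$. Otherwise, the distance condition forces $J=\lfloor1/|x|\rfloor$. The incomplete cycles at the two ends of the window contribute $O(1/(Nh))=O(h)$. ∎

### A.5 Proof of Lemma 5

Rescale so that $\theta_*=1$. Put $\hat\delta=\hat u-u^\circ$ and $d=u-\hat u$. Let $\Gamma=A^\top(v-z)$, where $z$ is any hard thresholding of $v$ at $1$. Let $r_1$ be a small absolute multiple of $\alpha$, and set

$$
\mu=\tfrac\alpha2\,\mathbb E\big[\gamma^2\mathbf 1\{|\gamma|<1/(2L+2)\}\big],\qquad\eta_1=\mu r_1^2/4 .
$$

Here $\mu$ is of order $\alpha/L^3$.

*Probabilistic estimates.* We use Lemma 3 with $\sqrt\Delta$ a small absolute multiple of $\mu r_1$. The Gaussian bound in A.3 and a union bound over subsets give, with probability at least $1-\exp(-cm)$,

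$$
A_I^\top A_I\succeq\tfrac{\alpha m}4\mathrm{Id},\qquad\|A_M\|^2\le\tfrac{\alpha m}{32}\quad\text{whenever }|M|\le256r_1^2m .
$$

Now condition on the rows up to their signs. Up to its own sign,

$$
\langle a_i,\hat\delta\rangle=\sum_{j\in I}a_i^\top(A_I^\top A_I)^{-1}a_j\,\xi_j
$$

is a Rademacher sum whose squared coefficients add up to at most $\|a_i\|^2/(\alpha m)$. With probability at least $1-m^{-2}$, all rows satisfy $\|a_i\|^2\le2n+9\log m$. For small $c$, Hoeffding's inequality and (10) then give $\|A\hat\delta\|_\infty\le\eta_1$. Consequently $\|\hat\delta\|\le2\eta_1\le r_1$. The total failure probability is at most $1/(2m)$.

We claim that

$$
\|\Gamma\|\le5\|A\|^2\|d\|,\qquad\langle\Gamma,d\rangle\ge\tfrac{\mu m}{16}\|d\|^2\qquad\text{whenever }\|\delta\|\le L+1. \tag{18}
$$

*Small errors.* Let $M=\{i:|\langle a_i,d\rangle|\ge1/4\}$. Outside $M$, thresholding separates inliers from outliers correctly. On $M$, the number $v_i-z_i$ differs from $v_i\mathbf 1\{i\in I\}$ by at most $4|\langle a_i,d\rangle|$. The normal equations give $A_I^\top v_I=A_I^\top A_Id$. This proves the first bound in (18), and also

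$$
\langle\Gamma,d\rangle\ge\|A_Id\|^2-4\|A_Md\|^2 .
$$

If $\|\delta\|\le r_1$, then $|M|\le16\|Ad\|^2\le256r_1^2m$. The right-hand side is then at least $\alpha m\|d\|^2/8$.

*Larger errors.* Let $r=\|\delta\|\in[r_1,L+1]$. For $|\xi_i|\le1/2$, the sum $T_1(x-\xi_i)+T_1(x+\xi_i)$ equals $2x$ on $[0,\frac12)$ and is nonnegative for $x\ge\frac12$. By symmetry of $\gamma$,

$$
\mathbb E[\gamma T_1(r\gamma-\xi_i)]\ge r\,\mathbb E[\gamma^2\mathbf 1\{r|\gamma|<\tfrac12\}]\ge2\mu r/\alpha .
$$

For an outlier, the absolute value of this expectation is at most $r/(c^{-1}-1)\le\mu r$. Hence (8) gives $\langle\Gamma,\delta\rangle\ge\mu mr^2/2$. Since $|\langle\Gamma,\hat\delta\rangle|\le m\eta_1$ and $\|d\|\le2r$, (18) follows.

*Consequences.* A step of Algorithm 2 replaces $d$ by $d-\tau\Gamma/\|A\|^2$. By (18), it multiplies $\|d\|^2$ by at most $1-\mu\tau/32+25\tau^2$. For small $\tau$ this is the claimed contraction, and it keeps the iterates in the ball $\|\delta\|\le L+1$.

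By (18), the objective increases strictly along every ray from $\hat u$ within this ball. Outside the ball, Lemma 3 shows that at most $(2/L+\Delta)m\le\alpha m/2$ residuals are below the threshold. The objective there is at least $\nu m(1-\alpha/2)$, whereas its value at $u^\circ$ is at most $\nu m(1-3\alpha/4)$. Hence $\hat u$ is the unique global minimizer. ∎
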